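# Persuaded or Inattentive? The Overlap of Two Theories of Stochastic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can the same choices be explained both by a hidden persuader and by rational inattention? I consider a decision maker with finitely many states and a known prior. She is observed on all finite menus of actions whose known payoff vectors fill an open convex set. The sender has arbitrary preferences, can commit to any signal, and informs her only if he strictly benefits. Up to tie-breaking, the data fit both theories if and only if she always acts on one fixed signal, each realization of which is sent with certainty in some state. If stakes are unbounded, every other persuaded decision maker violates the inequalities of rational inattention by an unbounded factor, and every other inattentive one fails the test of persuasion on at most six menus.

## 1 Introduction

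A decision maker (DM) whose choices are correlated with an unknown state must have learned something about it. She may have decided what to learn, as in rational inattention, or someone else may have decided for her, as in Bayesian persuasion (Kamenica and Gentzkow, 2011). Both hypotheses can be tested on state-dependent stochastic choice data, the first by Caplin and Dean (2015) and the second by Mensch (2025). Mensch gives a dataset that passes only the first test and another that passes only the second. In this paper, I ask which behavior passes both.

One might expect the overlap to be large. One theory has an arbitrary cost of information, and the other has an arbitrary sender, whose payoffs need not be linear or even continuous in those of the DM. With posterior-separable costs, the two are even solved by the same concavification. A large overlap would make it hard to distinguish a consumer who is being manipulated from one who is economizing on attention.

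I keep Mensch's setting. There are finitely many states, the analyst knows the prior and the DM's payoffs, and the sender informs the DM only when he strictly benefits. I add a richness condition: the payoff vectors of the actions form an open convex set, which may be arbitrarily small, and any finite menu can be observed.

My main result (Theorem 1) is that a DM who passes both tests acts on the same signal in every menu. This signal is *anchored*: each realization is sent with probability one in some state. Conversely, every anchored signal passes both tests if ties are broken suitably. Partitions are anchored, and they are the only possibility unless there is a state in which the sender is indifferent among all actions. Thus no way of adapting information to the menu is common to the two theories.

The theorem also says something about persuasion alone. A sender who adapts information to the menu at all must, in some binary menu, leave the DM with no gain from information, even though a signal he sends elsewhere would have helped her.

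When stakes are unbounded, the separation is sharp in both directions. I measure closeness to rational inattention by an efficiency index between zero and one. For a persuaded DM, this index takes no intermediate value (Theorem 2). In the other direction, an inattentive DM who does not act on a fixed anchored signal can be shown not to be persuaded with at most six menus, whatever her cost function and the number of states (Theorem 3).

## 2 Related Literature

The closest work is Mensch (2025), who characterizes the finite datasets consistent with persuasion and shows, in his Section 8.1, that neither theory contains the other. The tests for inattention are due to Caplin and Martin (2015) and Caplin and Dean (2015). Denti (2022) and Caplin, Dean, and Leahy (2022) treat posterior-separable and Shannon costs. Since I allow arbitrary additive costs, my restrictions on the overlap apply to those classes too.

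Jakobsen (2021, 2024) axiomatizes and identifies persuasion when both players have expected utility over a common set of lotteries. He relates the conflict between them to the receiver's value of flexibility. In that setting, no conflict and total conflict give full information and no information, the two simplest anchored signals. Higashi, Ozbek, and Takeoka (2025) separate costly persuasion from costly information acquisition by an axiom on the principal's ranking of menus. Here no such ranking is observed, and no functional form links the two players' payoffs.

Fixed information is the hypothesis of Lu (2016), and attention is partitional in Ellis (2018). Below, these features are conclusions. Partitions also mark a boundary in Kamenica and Lin (2024), where commitment generically has no value exactly when a partition is optimal. The index adapts the idea of Afriat (1973). The term "anchored" is borrowed from the corresponding condition in nonnegative matrix factorization (Donoho and Stodden, 2003; Arora, Ge, and Moitra, 2012).

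## 3 Preliminaries

There are $N\ge2$ states $\omega\in\Omega$, with a full-support prior $p_0$. For $t,y\in\mathbb R^\Omega$, write
$$\langle t,y\rangle=\sum_\omega p_0(\omega)t(\omega)y(\omega),\qquad \bar y=\langle\mathbf 1,y\rangle,\qquad \bar y^+=\max\{\bar y,0\}.$$
Norms and balls refer to this inner product, and $\mathbf 1_\omega$ is the indicator of $\omega$.

Each action $a\in X$ gives the DM a known payoff vector $v_a\in\mathbb R^\Omega$. **Throughout, $V=\{v_a:a\in X\}$ is nonempty, open and convex.** Stakes are *unbounded* if $V$ contains balls of every radius, as when $V$ is $\mathbb R^\Omega$ or $\mathbb R^\Omega_{++}$. A menu is a finite nonempty $A\subset X$.

A *signal* is a finite family $S=(s_1,\dots,s_k)$ of nonnegative vectors summing to $\mathbf 1$, where $s_j(\omega)$ is the probability of realization $j$ in state $\omega$. The DM's payoff from $S$ in menu $A$, and her gain over having no information, are
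$$G_A(S)=\sum_j\max_{a\in A}\langle s_j,v_a\rangle,\qquad I_A(S)=G_A(S)-\max_{a\in A}\bar v_a\ge0.$$
A *rule* for $A$ is a signal $\tau=(\tau^a)_{a\in A}$ indexed by the actions. It is *obedient* if $\langle\tau^a,v_a-v_b\rangle\ge0$ for all $a,b\in A$, and *uninformative* if each $\tau^a$ is constant.

A *dataset* specifies a rule $\sigma_A$ for every menu, where $\sigma_A^a(\omega)$ is the probability of choosing $a$ in state $\omega$. It satisfies No Improving Action Switches (NIAS) if every $\sigma_A$ is obedient.

**Definition 1.** Sender payoffs $u=(u_a)_{a\in X}$, with $u_a\in\mathbb R^\Omega$, *rationalize* menu $A$ if

1. $\sigma_A$ is obedient and maximizes $\sum_a\langle\tau^a,u_a\rangle$ among obedient rules; and
2. $\sigma_A$ is either uninformative or strictly better for the sender than every uninformative obedient rule.

A dataset is *consistent with persuasion* if each finite collection of menus is rationalized by some common $u$.

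This is Mensch's nontrivial Bayesian persuasion. His Theorem 1 states that, on a finite collection, it is equivalent to NIAS together with his axiom No Balanced Prior/Outer Point Signals (NBPS). My proofs use only the definition.

**Definition 2.** A dataset is *generated by* $S$ if, for every menu $A$, one has $\sigma_A^a=\sum_jg_A(a|j)s_j$, where each $g_A(\cdot|j)$ is a distribution on $\arg\max_{a\in A}\langle s_j,v_a\rangle$.

**Definition 3.** $S$ is *anchored* if for each $j$ there is a state $\omega_j$ with $s_j(\omega_j)=1$.

## 4 Illustrative Examples

In these examples, states are equally likely and actions are identified with their payoff vectors in $\mathbb R^\Omega$.

**Example 1.** There are two states. The DM can learn the state at cost $3/4$, and does so when her gain exceeds the cost. Let $a=(0,0)$, $b=(1,-2)$ and $c=(2,-4)$. Information is worth $1/2$ in $\{a,b\}$ and in $\{b,c\}$, and $1$ in $\{a,c\}$, so she learns only in the last menu.

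A sender who is silent in the first two menus must have $u_c(\omega_1)\le u_b(\omega_1)\le u_a(\omega_1)$. But then he gains nothing by revealing the state in the third. The sender's gains add up along a chain of actions, so he cannot imitate this response to stakes.

**Example 2.** There are two states, and the sender is almost benevolent: $u_a=v_a+\epsilon\bar v_a\mathbf 1$ with $\epsilon>0$. In $B=\{(0,0),(\lambda,-\lambda)\}$ he reveals the state, which is worth $\lambda/2$ to the DM. In $A=\{(0,0),(1,-M)\}$ with $M>1+2/\epsilon$, he prefers the first action in both states and is silent.

Exchanging the two signals would raise the DM's total gain from $\lambda/2$ to $1/2$. As $\lambda\to0$, the ratio diverges, however small $\epsilon$ is.

**Example 3.** There are three states, and the DM always observes $s_1=(1,0,\frac12)$ or $s_2=(0,1,\frac12)$. She would do so if this signal were free and anything more were prohibitively costly. She would also do so under a sender who is indifferent in state $\omega_3$, and whose payoff in state $\omega_j$, for $j=1,2$, is $\langle s_j,v_a\rangle$. The overlap therefore contains more than partitions.

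## 5 The Overlap of the Two Theories

### 5.1 Axioms

**Axiom 1 (No Improving Attention Cycles, NIAC).** For all menus $A_1,\dots,A_n$, with $A_{n+1}=A_1$,
$$\sum_iI_{A_i}(\sigma_{A_i})\ge\sum_iI_{A_i}(\sigma_{A_{i+1}}).$$

Caplin and Dean (2015) show that finite data satisfy NIAS and NIAC if and only if the DM behaves as if she maximizes her payoff less some cost of the signal.

Define the *attention index* $e$ as the largest number in $[0,1]$ such that
$$I_A(\sigma_A)+I_B(\sigma_B)\ \ge\ e\,[I_A(\sigma_B)+I_B(\sigma_A)]\qquad\text{for all menus }A,B.\tag{1}$$
Thus $e=1$ says that NIAC holds for cycles of length two.

**Axiom 2 (No Withheld Information, NWI).** For every binary menu $A$ and every menu $B$, if $I_A(\sigma_B)>0$, then $I_A(\sigma_A)>0$.

NWI asks only that the DM gain something whenever information she has in another menu would be useful. It does not say how much she must gain.

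### 5.2 Main Theorem

**Theorem 1.** *For a dataset consistent with persuasion, the following are equivalent:*

1. *it satisfies NIAC;*
2. *its attention index is one;*
3. *it satisfies NWI;*
4. *it is generated by an anchored signal.*

Every anchored signal arises in this way.

**Proposition 1.** *Let a dataset be generated by an anchored signal $S$, with $\sigma_A$ uninformative whenever $I_A(S)=0$. Then it satisfies NIAS and NIAC, and a single $u$ rationalizes all menus.*

The proof of Theorem 1 starts from the information used in binary menus as the stakes vanish. For an inattentive DM this information is free, so she gains strictly in any binary menu where it is useful. Her obedience constraint is then slack, and the sender must be getting his preferred action in every state. Such menus reveal his ordinal preferences state by state.

Now take an extreme posterior that can be reached for free, and suppose it is not degenerate. If every state in its support were shared with another extreme posterior, these revealed preferences could be chained together. The chains would show that the sender benefits from persuasion in a menu where he is silent. So each extreme posterior has a state of its own, and it follows that they are the posteriors of one anchored signal. The last step rules out any further information at higher stakes or in larger menus.

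### 5.3 Partial identification

**Corollary 1.** *Suppose that a single $u$ rationalizes all menus and NIAC holds.*

1. *If the DM's signal is random in state $\omega$, then $u_a(\omega)$ is the same for all $a$. Hence the signal is a partition unless the sender is completely indifferent in some state.*
2. *If the sender has transparent motives, so that each $u_a$ is constant across states, then the DM is never informed.*

## 6 Separating the Theories

### 6.1 A zero-one law

Empirical work usually tolerates small violations of an axiom. One may therefore ask whether some sender makes the DM look approximately inattentive. The answer is that Example 2 is typical.

**Theorem 2.** *Suppose stakes are unbounded and the dataset is consistent with persuasion. Then $e=1$ if it is generated by an anchored signal, and $e=0$ otherwise.*

So, outside the anchored case, for every $L$ there are two menus in which exchanging signals would give the DM more than $L$ times her actual gain from information.

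**Remark 1.** The assumption on stakes cannot be dropped. Restrict Example 3 to $X=(0,1)^3$, breaking ties as in Proposition 1. In one binary menu $B$ with $I_B(S)>0$, change the choice probability in state $\omega_3$ slightly. The same sender still rationalizes the data. The new signal is not a garbling of $S$, so it has value in some binary menu where $S$ has none. Thus NWI fails and $e<1$. But $e>0$, because only pairs involving $B$ are affected, $I_B(\sigma_B)>0$, and all gains are bounded.

### 6.2 Six menus

NBPS involves sequences of menus of arbitrary length. Against an inattentive DM, short ones are enough.

**Theorem 3.** *Suppose stakes are unbounded. If a dataset satisfies NIAS and NIAC and is not generated by an anchored signal, then some collection of at most six menus is not rationalized by any $u$. At most one of these menus has more than two actions. The number six cannot be replaced by two.*

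The menus depend on the dataset, but the bound does not, nor does it depend on $N$. I do not determine whether the best constant is three, four, five or six.

## 7 Discussion and Extensions

### 7.1 Finite datasets

Theorem 1 has a counterpart in which finitely many menus are fixed before any choice is seen.

**Proposition 2.** *For every finite collection of menus $\mathcal A_0$ and every $\epsilon>0$, there is a finite collection $\mathcal A\supset\mathcal A_0$ with the following property. If data on $\mathcal A$ satisfy NIAC and are rationalized by some $u$, then their choice probabilities on $\mathcal A_0$ are within $\epsilon$ of those generated by some anchored signal.*

The proof is by compactness and gives no bound on the size of $\mathcal A$.

### 7.2 Varying the priors

If the same sender must explain the data at every prior, only two signals remain.

**Proposition 3.** *Suppose there is a dataset for each full-support prior, each satisfies NIAC, and a single $u$ rationalizes all menus at all priors. Then the DM is either uninformed at every prior or fully informed at every prior.*

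### 7.3 Scope

The results use Mensch's assumptions that the sender can commit to any signal at no cost, and that he is silent unless he strictly benefits. Without the latter, a sender with constant payoffs explains any data satisfying NIAS. Openness of $V$ excludes payoffs that depend only on a scalar posterior mean when $N\ge3$. I do not characterize the overlap in that case.

## 8 Conclusion

On a rich set of actions, persuasion and rational inattention share only the behavior of a DM who acts on a fixed anchored signal. Whenever her information responds to the menu, some finite collection of menus rejects at least one of the two theories. An analyst can therefore tell them apart without knowing either the cost of attention or the sender's objective.

## References

Afriat, S. N. (1973). On a system of inequalities in demand analysis: An extension of the classical method. *International Economic Review* 14.

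Arora, S., R. Ge, and A. Moitra (2012). Learning topic models: Going beyond SVD. *Proceedings of FOCS*.

Caplin, A., and M. Dean (2015). Revealed preference, rational inattention, and costly information acquisition. *American Economic Review* 105.

Caplin, A., M. Dean, and J. Leahy (2022). Rationally inattentive behavior: Characterizing and generalizing Shannon entropy. *Journal of Political Economy* 130.

Caplin, A., and D. Martin (2015). A testable theory of imperfect perception. *Economic Journal* 125.

Denti, T. (2022). Posterior separable cost of information. *American Economic Review* 112.

Donoho, D., and V. Stodden (2003). When does non-negative matrix factorization give a correct decomposition into parts? *Advances in Neural Information Processing Systems* 16.

Ellis, A. (2018). Foundations for optimal inattention. *Journal of Economic Theory* 173.

Higashi, Y., K. Ozbek, and N. Takeoka (2025). Axiomatic foundations of Bayesian persuasion. arXiv:2512.23409.

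Jakobsen, A. M. (2021). An axiomatic model of persuasion. *Econometrica* 89.

Jakobsen, A. M. (2024). Revealed persuasion. Working paper.

Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

Kamenica, E., and X. Lin (2024). Commitment and randomization in communication. Working paper.

Lu, J. (2016). Random choice and private information. *Econometrica* 84.

Mensch, J. (2025). Revealed Bayesian persuasion. arXiv:2504.01829, version of May 2026.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

# Appendix: Proofs

## A Proofs from Section 5

### A.1 Binary menus

A *pair with difference $y$* is an ordered pair $(a,b)$ of distinct actions with $v_b-v_a=y$. Write $t_{ab}=\sigma^b_{\{a,b\}}$ and $I_{ab}=I_{\{a,b\}}(\sigma_{\{a,b\}})$. If $t$ is a component of a signal $S$, the DM can choose $b$ after that realization and $a$ otherwise, so
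$$I_{\{a,b\}}(S)\ge\langle t,y\rangle-\bar y^+.\tag{2}$$
Under NIAS, $I_{ab}=\langle t_{ab},y\rangle-\bar y^+$. Since $V$ is open, any finite configuration of vectors is realized by actions after shrinking and translating it.

**Lemma 1.** *Let $(a,b)$ have difference $y$, let $u$ rationalize $\{a,b\}$, and put $t=t_{ab}$ and $d=u_b-u_a$.*

*(a) If $I_{ab}>0$, then $d\ge0$ wherever $t>0$, and $d\le0$ wherever $t<1$.*

*(b) If $\bar y<0$, then $t=0$ if and only if $\langle q,d\rangle\le0$ for all $q\ge0$ with $\langle q,y\rangle\ge0$.*

*(c) If $\bar y<0$ and $t\ne0$, then $\max t=1$. If also $I_{ab}>0$, then $d>0$ at some state where $t=1$.*

*Proof.* The sender maximizes $\langle t,d\rangle$ over $t\in[0,1]^\Omega$ subject to $\langle t,y\rangle\ge\bar y^+$. In (a) the constraint is slack, so each coordinate can be perturbed separately.

If $\bar y<0$, the only uninformative obedient rule is $t=0$. Hence $t\neq0$ implies $\langle t,d\rangle>0$. If $t=0$, then optimality against small multiples of $q$ gives $\langle q,d\rangle\le0$. This proves (b).

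In (c), $t/\max t$ is feasible and would be strictly better if $\max t<1$. Finally, $d$ is positive at some state, and by (a), $t=1$ there. ∎

For Lemmas 2–9, assume that the dataset is consistent with persuasion and that **either $e>0$ or NWI holds.**

Let $F$ be the set of limits of sequences $t_{a_nb_n}$ with $v_{b_n}-v_{a_n}\to0$. It is compact, and $F=\mathbf 1-F$. Strictly negative differences show that $0\in F$, so $\mathbf 1\in F$. Let $C$ be the closed convex cone generated by $F$, and put
$$D=\{y:\langle t,y\rangle<0\text{ for all }t\in C\setminus\{0\}\}.$$
Every $y\in D$ has $\bar y<0$. The closure of $D$ is the polar cone of $C$, so
$$t\in C\iff\langle t,y\rangle\le0\text{ for all }y\in D.\tag{3}$$

**Lemma 2.** *Let $(a,b)$ have difference $y$, and let $t\in F$. If $\langle t,y\rangle>\bar y^+$, then $I_{ab}>0$. If $e=1$, then $\langle t_{ab},y\rangle\ge\langle t,y\rangle$.*

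*Proof.* Take $B_n=\{a_n,b_n\}$ with vanishing differences and $t_{a_nb_n}\to t$. Then $I_{B_n}(\sigma_{B_n})\to0$, while (2) gives $\liminf I_{\{a,b\}}(\sigma_{B_n})\ge\langle t,y\rangle-\bar y^+$. This proves the first claim under NWI. Inequality (1) gives $I_{ab}\ge e(\langle t,y\rangle-\bar y^+)$, which proves the rest. ∎

**Lemma 3.** *If $v_b-v_a\in D$, then $t_{ab}=0$.*

*Proof.* Fix $y\in D$. Suppose there were pairs with differences $\lambda_ny$, where $\lambda_n\downarrow0$, whose choice vectors $t_n$ are nonzero. By Lemma 1(c) and NIAS, a limit point $t\in F$ would satisfy $\max t=1$ and $\langle t,y\rangle\ge0$, contradicting $y\in D$. So the claim holds for all pairs with difference $\lambda y$ when $\lambda$ is small.

Suppose it holds for $\lambda$, and let $(a,c)$ have difference $2\lambda y$. Choose $b$ with the midpoint payoff, and $u$ rationalizing $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$. The inequalities in Lemma 1(b) hold for $u_b-u_a$ and $u_c-u_b$, hence for their sum. So $t_{ac}=0$. Repeated doubling covers all $\lambda>0$. ∎

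### A.2 Constructing the signal

Call $s\in C$ *exposed by $z$* if $\max s=1$, $\langle s,z\rangle=0$, and $\langle t,z\rangle<0$ for every $t\in C$ that is not a multiple of $s$. By Straszewicz's theorem (Rockafellar, 1970, Theorem 18.6), a compact convex set is the closed convex hull of its exposed points. Applied to $\{t\in C:\bar t=1\}$, this shows that the exposed vectors generate $C$ as a closed convex cone.

If $C=\mathbb R_+\mathbf 1$, it is generated by the anchored signal $(\mathbf 1)$. For Lemmas 4 and 5, suppose otherwise, so that $F$ contains a nonconstant $t$. Then every exposing vector has $\bar z<0$. Indeed, $\bar z=\langle t,z\rangle+\langle\mathbf 1-t,z\rangle$, and $t$ and $\mathbf 1-t$ cannot both be multiples of $s$.

Call a pair $(a,b)$ an *$s$-step* if every $u$ rationalizing $\{a,b\}$ satisfies

- $u_b\ge u_a$ wherever $s>0$;
- $u_b\le u_a$ wherever $s<1$;
- $u_b>u_a$ at some state where $s=1$.

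Call $y$ an *$s$-direction* if, for all small $\lambda>0$, every pair with difference $\lambda y$ is an $s$-step.

**Lemma 4.** *Let $z$ expose $s$. Then $s\in F$, and every $y$ close enough to $z$ with $\langle s,y\rangle>0$ is an $s$-direction.*

*Proof.* Take any pairs with differences $\lambda_ny_n$, where $\lambda_n\downarrow0$, $y_n\to z$ and $\langle s,y_n\rangle>0$. Let $t_n$ be their choice vectors. For large $n$ we have $\bar y_n<0$. Since $s\in C$, some element of $F$ has positive inner product with $y_n$. So the DM's gain is positive by Lemma 2, and $\max t_n=1$ by Lemma 1(c).

Any limit point $t$ lies in $F$, with $\max t=1$ and $\langle t,z\rangle\ge0$. Hence $t_n\to s$, and $s\in F$. For large $n$, therefore, $t_n>0$ wherever $s>0$, and $t_n<1$ wherever $s<1$. By Lemma 1(a) and (c), the pairs are eventually $s$-steps. The sequences were arbitrary, so the claim follows. ∎

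Say that $w$ *raises* state $\omega$ if, for all small $\lambda>0$, every pair $(a,b)$ with difference $\lambda w$ and every $u$ rationalizing $\{a,b\}$ satisfy $u_b(\omega)\ge u_a(\omega)$.

**Lemma 5.** *Let $s$ be exposed, with support $T$ containing at least two states. There are no vectors $w_1,\dots,w_m$ such that $\langle s,w_i\rangle<0$ for all $i$ and each state in $T$ is raised by some $w_i$.*

*Proof.* Suppose there are, and let $z$ expose $s$. Since $\langle s,z\rangle=0$, some $\omega_0\in T$ has $z(\omega_0)\ge0$. Since $|T|\ge2$, there is $\xi$ with $\xi(\omega_0)>0$ and $\langle s,\xi\rangle<0$. Choose $M>0$ so that $\langle s,\xi-\mathbf 1-Mw_i\rangle>0$ for all $i$, and set
$$y_0=z+\epsilon\mathbf 1,\qquad y_i=z+\epsilon(\xi-\mathbf 1-Mw_i),\qquad y^*=2z+\epsilon\xi.$$
Then $y_0+y_i+\epsilon Mw_i=y^*$ for each $i\geq1$, and $y^*(\omega_0)>0$.

For small $\epsilon>0$, Lemma 4 shows that $y_0,\dots,y_m$ are $s$-directions. Also $y^*\in D$. To see this, consider the compact set $\{t\in C:\bar t=1\}$. On it, $\langle t,\xi\rangle<0$ in a neighborhood of $s/\bar s$, and $\langle t,z\rangle$ is negative and bounded away from zero outside that neighborhood. Fix such an $\epsilon$.

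For small $\lambda>0$, choose actions $a,b,c_1,\dots,c_m,f$ with
$$v_b=v_a+\lambda y_0,\qquad v_{c_i}=v_b+\lambda y_i,\qquad v_f=v_a+\lambda y^*=v_{c_i}+\lambda\epsilon Mw_i.$$
Let $u$ rationalize the $2m+2$ menus $\{a,b\}$, $\{b,c_i\}$, $\{c_i,f\}$ and $\{a,f\}$. If $w_i$ raises $\omega\in T$, then
$$u_a(\omega)\le u_b(\omega)\le u_{c_i}(\omega)\le u_f(\omega).$$
The first inequality is strict at some state of $T$. Take $q=s+r\mathbf 1_{\omega_0}$, with $r>0$ large enough that $\langle q,y^*\rangle\ge0$. Its support is $T$, so $\langle q,u_f-u_a\rangle>0$. By Lemma 1(b), $t_{af}\ne0$, contradicting Lemma 3. ∎

**Lemma 6.** *$C$ is generated by the components of an anchored signal $S=(s_1,\dots,s_k)$.*

*Proof.* We may assume $C\ne\mathbb R_+\mathbf 1$. Call a state *private* to an exposed $s$ if $s$ is the only exposed vector that is positive there.

First, every exposed $s$ with at least two states in its support has a private state. Otherwise, for each $\omega$ in its support, take an exposed $s'\ne s$ with $s'(\omega)>0$, and a vector $z'$ exposing it. For small $\gamma>0$, the vector $w=z'+\gamma\mathbf 1$ has $\langle s,w\rangle<0$. It is an $s'$-direction, so it raises $\omega$. This contradicts Lemma 5.

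All other exposed vectors have the form $\mathbf 1_\omega$. So there are finitely many exposed vectors $s_1,\dots,s_k$, and they generate $C$. By Lemma 4, $\mathbf 1-s_j\in F$. This vector vanishes where $s_j=1$, so
$$\mathbf 1=s_j+\sum_{i\ne j}\alpha_{ji}s_i\qquad\text{for some }\alpha_{ji}\ge0.\tag{4}$$
If $s_i$ has a private state, its coefficient is the same in every such representation of $\mathbf 1$. Taking $j=i$ shows that this coefficient is one.

If $s_j=\mathbf 1_\omega$, evaluating (4) at $\omega$ now shows that every exposed vector with a larger support vanishes at $\omega$. So $\omega$ is private to $s_j$. Hence all exposed vectors have private states, $\sum_js_j=\mathbf 1$, and each $s_j$ equals one at its private states. ∎

### A.3 The sender's preferences

Write $\ell_j(y)=\langle s_j,y\rangle$. The $s_j$ are linearly independent, so the values $\ell_j(y)$ can be prescribed freely. Moreover $D=\{y:\ell_j(y)<0\text{ for all }j\}$, and $z$ exposes $s_j$ exactly when $\ell_j(z)=0>\ell_l(z)$ for all $l\ne j$.

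**Lemma 7.** *Suppose $y=v_b-v_a$ satisfies $\ell_j(y)>0>\ell_i(y)$ for some $i,j$. There are finitely many binary menus such that every $u$ rationalizing them has $u_b\ge u_a$ on the support of $s_j$, strictly at some state of that support.*

*Proof.* Choose $z$ with $\ell_j(z)=0$, $\ell_i(z)=\ell_i(y)$, and $\ell_l(z)<\min\{0,\ell_l(y)\}$ for all other $l$. Then $z$ exposes $s_j$ and $z-y$ exposes $s_i$. For small $\epsilon>0$, the vector $w=z+\epsilon\mathbf 1$ is an $s_j$-direction and $w-y$ is an $s_i$-direction.

Take $a=a_0,a_1,\dots,a_n=b$ with successive differences $y/n$. The segment from $v_a$ to $v_b$ is a compact subset of $V$. So for large $n$ there are actions $c_0,\dots,c_{n-1}$ with
$$v_{c_r}=v_{a_r}+w/n=v_{a_{r+1}}+(w-y)/n,$$
where $(a_r,c_r)$ is an $s_j$-step and $(a_{r+1},c_r)$ is an $s_i$-step. Wherever $s_j>0$ we have $s_i<1$, and so $u_{a_r}\le u_{c_r}\le u_{a_{r+1}}$ there. The first inequality is strict at some such state. ∎

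**Lemma 8.** *If $\sigma_B^b\in C$ for all menus $B$ and all $b\in B$, then the dataset is generated by $S$.*

*Proof.* Write $\sigma_B^b=\sum_jg(b|j)s_j$. Evaluating at the anchor $\omega_j$ gives $g(b|j)=\sigma_B^b(\omega_j)$, so $g(\cdot|j)$ is a distribution. Let $b_j$ be a best response in $B$ to realization $j$.

Suppose $g(b|j)>0$ although $\ell_j(v_{b_j}-v_b)>0$. NIAS then requires $\ell_i(v_{b_j}-v_b)<0$ for some $i$. Take $u$ rationalizing $B$ and the menus of Lemma 7 for all such $(b,j)$. Then $\langle s_j,u_{b_j}-u_b\rangle>0$ for each of them. Replace each such $b$ by $b_j$ after realization $j$. The new rule uses only best responses, so it is obedient, and it is strictly better for the sender. This is a contradiction. ∎

Call a menu *generic* if no two of its actions have the same value of any $\ell_j$.

**Lemma 9.** *Let $A$ be generic, and suppose that the best responses $b_1,\dots,b_k$ to the realizations of $S$ are distinct. Then $\max\sigma_A^{b_j}=1$ for every $j$.*

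*Proof.* Say that $a'$ *dominates* $a$ if $v_a-v_{a'}\in D$. Suppose that $a'$ dominates $a\in A$ and that $v_{a'}$ is a convex combination of payoff vectors from $A$. NIAS gives $\langle\sigma_A^a,v_a-v_{a'}\rangle\ge0$. By Lemmas 3 and 1(b), every $u$ rationalizing $\{a,a'\}$ then satisfies
$$\langle\sigma_A^a,u_a\rangle\le\langle\sigma_A^a,u_{a'}\rangle.\tag{5}$$
If $k=1$, then $b_1$ dominates every other action. By (5), the sender does not benefit from persuasion. So $\sigma_A$ is uninformative, and $\sigma_A^{b_1}=\mathbf 1$.

Let $k\ge2$, and assign to each $a\in A$ an action $a'$ as follows. If $a$ is undominated in $A$, put $a'=a$. Otherwise take an undominated $\hat a\in A$ that dominates it and some $b_l\ne\hat a$, and choose $a'$ with $v_{a'}=v_{\hat a}+\epsilon(v_{b_l}-v_{\hat a})$. For small $\epsilon>0$, this action still dominates $a$. Moreover, whenever $a\ne b_j$,
$$\ell_j(v_{b_j}-v_{a'})>0>\ell_i(v_{b_j}-v_{a'})\quad\text{for some }i.\tag{6}$$
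For undominated $a$, this follows from genericity. If $\hat a\ne b_j$, it follows by continuity. If $\hat a=b_j$, it holds with $i=l$.

For each $j$, choose an $s_j$-step $(c_j,b_j)$ so short that (6) holds with $c_j$ in place of $b_j$. Let $u$ rationalize $A$, these steps, the menus needed for (5), and those of Lemma 7 for the pairs $(a',c_j)$. Then $u_{a'}\le u_{c_j}\le u_{b_j}$ on the support of $s_j$ for all $a\ne b_j$. The second inequality is strict at some $\omega_j^*$ with $s_j(\omega_j^*)=1$.

Put $u^*(\omega)=\sum_js_j(\omega)u_{b_j}(\omega)$. We have shown that $u_{a'}\le u^*$ for all $a\in A$, strictly at $\omega_j^*$ if $a\ne b_j$. The obedient rule that recommends $b_j$ after realization $j$ gives the sender $\langle\mathbf 1,u^*\rangle$. Hence
$$\langle\mathbf 1,u^*\rangle\le\sum_a\langle\sigma_A^a,u_a\rangle\le\sum_a\langle\sigma_A^a,u_{a'}\rangle\le\langle\mathbf 1,u^*\rangle.$$
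Equality forces $\sigma_A^a(\omega_j^*)=0$ for all $a\ne b_j$. ∎

### A.4 Proof of Theorem 1

If condition 4 holds, every $\sigma_B$ is a garbling of $S$, so $I_A(\sigma_B)\le I_A(S)=I_A(\sigma_A)$. This gives conditions 1 and 3. Condition 1 implies condition 2. Under condition 2 or 3, Lemmas 2–9 apply. By Lemma 8 and (3), it remains to show that $\langle\sigma_B^b,y\rangle\le0$ for all menus $B$, all $b\in B$ and all $y\in D$.

*Suppose NWI holds.* Let $A$ be a binary menu with difference $\lambda y$, where $\lambda>0$. Lemma 3 gives $I_A(\sigma_A)=0$, so $I_A(\sigma_B)=0$. The claim follows from (2).

*Suppose $e=1$.* Fix $B$, and put $\Delta(A)=G_A(\sigma_B)-G_A(S)$. I first show that
$$\Delta(A)\le\Delta(B)\quad\text{for every menu }A.\tag{7}$$

Let $P\subset V$ be the union of the closed balls of small radius $\epsilon$ around the payoff vectors of $A$. Choose generic menus $A_n$ whose payoff vectors lie in $P$ and converge to $P$ in Hausdorff distance. Let $b_j^n$ be the best response to realization $j$ in $A_n$. Along a subsequence, $v_{b_j^n}\to x_j$ and $\sigma_{A_n}^{b_j^n}\to t_j$ for each $j$.

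The point $x_j$ maximizes $\langle s_j,\cdot\rangle$ on $P$, and by NIAS it also maximizes $\langle t_j,\cdot\rangle$. Since $x_j$ belongs to one of the balls, any two nonzero linear functions maximized at $x_j$ are positive multiples of each other. In particular the $x_j$ are distinct, so Lemma 9 applies for large $n$ and gives $\max t_j=1$. Therefore $t_j=s_j$.

As the $s_j$ sum to $\mathbf 1$, the total probability of the other actions in $A_n$ vanishes. Thus $G_A(\sigma_{A_n})\to G_A(S)$ and $G_B(\sigma_{A_n})\to G_B(S)$. Also, $|G_{A_n}-G_A|\le\kappa\epsilon$ on all signals for large $n$, where $\kappa$ depends only on $p_0$. Since $e=1$,
$$G_{A_n}(\sigma_{A_n})+G_B(\sigma_B)\ge G_{A_n}(\sigma_B)+G_B(\sigma_{A_n}).$$
Letting $n\to\infty$ and then $\epsilon\to0$ proves (7).

Now take $A$ with payoff vectors $(1+\eta)v_b$, $b\in B$, which lie in $V$ for small $\eta>0$. Then (7) reads $(1+\eta)\Delta(B)\le\Delta(B)$. So $\Delta(B)\le0$, and hence $\Delta(A)\le0$ for every $A$. A binary menu $A$ with difference $\lambda y$, where $y\in D$, has $I_A(S)=0$. It therefore has $I_A(\sigma_B)=0$, and the claim follows from (2). ∎

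### A.5 Proof of Proposition 1

NIAS holds because only best responses are chosen, and NIAC holds by the garbling argument above. Put
$$u_a=\sum_j\frac{\langle s_j,v_a\rangle}{p_0(\omega_j)}\mathbf 1_{\omega_j}.$$
A rule $\tau$ gives the sender $\sum_j\sum_a\tau^a(\omega_j)\langle s_j,v_a\rangle\le G_A(S)$, and $\sigma_A$ attains this bound. An uninformative obedient rule gives him $\max_{a\in A}\bar v_a$. His benefit is thus $I_A(S)$, which is positive whenever $\sigma_A$ is informative. ∎

### A.6 Proof of Corollary 1

If $k=1$ there is nothing to prove. Otherwise take $i\ne j$ and let $O=\{y:\ell_j(y)>0>\ell_i(y)\}$. For $v_b-v_a\in O$, apply Lemma 7 to both $(a,b)$ and $(b,a)$. This gives $u_b>u_a$ in one state and $u_a>u_b$ in another, which is impossible under transparent motives.

If $s_i(\omega)$ and $s_j(\omega)$ are both positive, it also gives $u_a(\omega)=u_b(\omega)$. Every $a$ has such a $b$, and since $O$ is open, the same $b$ serves for all actions with payoffs near $v_a$. So $u_a(\omega)$ is a locally constant function of $v_a$ on the connected set $V$. ∎

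## B Proofs from Section 6

### B.1 Proof of Theorem 2

By Theorem 1, it suffices to show that $e>0$ implies condition 4. Lemmas 2–9 apply. Fix $B$, $b\in B$ and $y\in D$. As stakes are unbounded, for every $\lambda>0$ there is a binary menu $A$ with difference $\lambda y$. Lemma 3 gives $I_A(\sigma_A)=0$. By (1) and (2),
$$I_B(\sigma_B)\ge e\,I_A(\sigma_B)\ge e\lambda\langle\sigma_B^b,y\rangle.$$
Letting $\lambda\to\infty$ gives $\langle\sigma_B^b,y\rangle\le0$. So $\sigma_B^b\in C$ by (3), and Lemma 8 applies. ∎

### B.2 Proof of Theorem 3

Suppose NIAS and NIAC hold, and that every collection of at most six menus, at most one of which has more than two actions, is rationalized by some $u$. I show that the dataset is generated by an anchored signal. Lemmas 1–4 remain valid, since their proofs use at most three binary menus at a time. So does Lemma 5 with $m=2$, which uses six.

*Step 1: Lemma 6 remains valid.* Only the existence of private states needs a new argument. Let $K$ be the convex hull of $F$, let $h(y)=\max_{t\in K}\langle t,y\rangle$, and let $K(y)$ be the set of maximizers. This correspondence is upper hemicontinuous. Adding two optimality inequalities gives
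$$\langle t-t',y-y'\rangle\ge0\qquad\text{for }t\in K(y),\ t'\in K(y').\tag{8}$$
Consequently, as $\gamma\downarrow0$, elements of $K(y+\gamma\mathbf 1)$ accumulate only at maximizers of $\bar t$ on $K(y)$. Elements of $K(y-\gamma\mathbf 1)$ accumulate only at minimizers.

Suppose an exposed $s$ has at least two states in its support and no private state. Take $\omega$ with $s(\omega)=1$, an exposed $s'\ne s$ with $s'(\omega)>0$, and $z'$ exposing $s'$. Then $K(z')$ is the segment $[0,s']$. For small $\gamma>0$, the vector $w=z'+\gamma\mathbf 1$ therefore has $\langle s,w\rangle<0$ and $h(w)>0$, and all elements of $K(w)$ are positive at $\omega$.

Choose $r>0$ so that $y=w+r\mathbf 1_\omega$ lies in the hyperplane $s^\perp$. Then $h(y)>0$, and by (8) all elements of $K(y)$ are positive at $\omega$. Both properties persist near $y$. A finite convex function is differentiable on a dense set (Rockafellar, 1970, Theorem 25.5). So, moving $y$ within $s^\perp$, we may assume that the restriction of $h$ to $s^\perp$ is differentiable at $y$. All elements of $K(y)$ then have the same projection on $s^\perp$, so
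$$K(y)=[t^-,\,t^-+\theta s]\quad\text{for some }t^-\text{ and }\theta\ge0.$$
Since $t^-(\omega)>0$ and $s(\omega)=1$, we have $\theta<1$.

The vector $\mathbf 1-s\in K$ vanishes at $\omega$, so it is not in $K(y)$. Hence $h(y)>\langle\mathbf 1-s,y\rangle=\bar y$, and so $h(y)>\bar y^+$. Because $K=\mathbf 1-K$, we also have $K(-y)=\mathbf 1-K(y)$ and $h(-y)=h(y)-\bar y>\max\{-\bar y,0\}$.

Put $w_1=y-\delta\mathbf 1$ and $w_2=-y-\delta\mathbf 1$. For small $\delta>0$, both satisfy $\langle s,w_i\rangle<0$ and $h(w_i)>\bar w_i^+$. The set $K(w_1)$ is close to $t^-$, and $K(w_2)$ is close to $\mathbf 1-t^--\theta s$. These two vectors sum to $\mathbf 1-\theta s$, which is strictly positive. So at each state, all elements of at least one of the two sets are positive.

By Lemma 2, pairs with difference $\lambda w_i$ give the DM a positive gain, and their choice vectors accumulate only in $K(w_i)$ as $\lambda\downarrow0$. By Lemma 1(a), every state is raised by $w_1$ or $w_2$. This contradicts Lemma 5 with $m=2$.

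*Step 2: the dataset is generated by $S$.* The proof of Theorem 2 uses persuasion only through Lemma 3 to show that every $\sigma_A^a$ lies in $C$. Thus $\sigma_A^a=\sum_jg_A(a|j)s_j$ for distributions $g_A(\cdot|j)$. If $k=1$, NIAS finishes the argument.

Otherwise fix $x\in V$, and let $B_\lambda=\{b_1,\dots,b_k\}$ with $v_{b_j}=x+\lambda\mathbf 1_{\omega_j}$. For small $\lambda>0$ and $i\ne j$, the construction in Lemma 7 applies to $(b_i,b_j)$ without subdividing the segment. So two binary menus imply $\langle s_j,u_{b_j}-u_{b_i}\rangle>0$.

A rule for $B_\lambda$ is obedient exactly when $p_0(\omega_i)\tau^{b_i}(\omega_i)\ge p_0(\omega_l)\tau^{b_i}(\omega_l)$ for all $i,l$. Replacing $b_i$ by $b_j$ after realization $j$ preserves these inequalities. If $g_{B_\lambda}(b_i|j)>0$, it strictly benefits any sender who rationalizes the two binary menus. Some $u$ rationalizes those two menus together with $B_\lambda$, so $g_{B_\lambda}(b_i|j)=0$. Hence $\sigma_{B_\lambda}=S$.

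For any $A$, NIAC now gives $I_A(\sigma_A)\ge I_A(S)-I_{B_\lambda}(S)$. Letting $\lambda\to0$ and using NIAS,
$$\sum_j\sum_ag_A(a|j)\langle s_j,v_a\rangle\ge\sum_j\max_{a\in A}\langle s_j,v_a\rangle.$$
So each $g_A(\cdot|j)$ is supported on best responses.

*Step 3: two menus do not suffice.* Consider the DM of Example 1, breaking ties between actions deterministically. She satisfies NIAS and NIAC, and her data are not generated by a fixed signal. Take any two menus. If she learns in both, $u=v$ rationalizes them. If she learns in neither, $u=0$ does.

Suppose she learns in $A$, choosing $a_1$ and $a_2$ in the two states, and chooses $c$ in $B$ without learning. If $c\notin A$, take $u=v$ except that $u_c$ is a large constant. If $c\in A$, then $B$ cannot contain both $a_1$ and $a_2$, since information would then be worth at least as much in $B$ as in $A$. By symmetry, suppose $a_2\notin B$. Put $u_{a_2}=(-1,0)$ and $u_a=(0,-1)$ for all other $a$. This sender attains his first best and strictly benefits in $A$, and he is indifferent in $B$. ∎

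## C Proofs from Section 7

### C.1 Proof of Proposition 2

The space of datasets is compact in the product topology. For a finite collection $\mathcal A$, let $E_{\mathcal A}$ consist of the datasets that satisfy NIAC on $\mathcal A$ and are rationalized on $\mathcal A$ by some $u$.

This set is closed. NIAC consists of weak inequalities between continuous functions. For given $u$ and $A$, the optimal rules form a face of the polytope of obedient rules. If this face contains no uninformative rule, $u$ rationalizes exactly the rules in the face. Otherwise, $u$ rationalizes exactly its uninformative elements. As there are finitely many faces, the rationalizable data on $\mathcal A$ form a finite union of closed sets.

Let $H$ be the closed set of datasets at distance at least $\epsilon$, on $\mathcal A_0$, from every dataset generated by an anchored signal. By Theorem 1, $H\cap\bigcap_{\mathcal A}E_{\mathcal A}=\emptyset$. By compactness, finitely many collections already give an empty intersection. Their union with $\mathcal A_0$ has the required property. ∎

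### C.2 Proof of Proposition 3

By Theorem 1, the data at each prior $p$ are generated by an anchored signal. Let $Q(p)$ be the convex hull of its posteriors, and let
$$D(p)=\{y:q\cdot y<0\text{ for all }q\in Q(p)\}.$$
Consider a pair with difference $y$ such that $p\cdot y<0$. Its choice vector is zero if $y\in D(p)$, and nonzero if $y$ lies outside the closure of $D(p)$. The criterion for this in Lemma 1(b) does not depend on the prior, since the prior can be absorbed into $q$.

Suppose the signal at $p$ has at least two realizations, and that $D(p')\not\subset D(p)$ for some prior $p'$. Both sets are open and convex and contain $-\mathbf 1$, so $D(p')$ contains a boundary point of $D(p)$. Perturbing this point, we may assume that exactly one of the $\ell_j$ for prior $p$ vanishes at it, and that the others are negative. Its mean under $p$ is then negative.

A further perturbation gives $y\in D(p')$ that lies outside the closure of $D(p)$ and has $p\cdot y<0$. A pair whose difference is a positive multiple of $y$ then meets the criterion of Lemma 1(b) at $p'$ and fails it at $p$, a contradiction.

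Thus $D(p')\subset D(p)$, which means $Q(p)\subset Q(p')$. So the signal at $p'$ also has at least two realizations, and by symmetry $Q(p')=Q(p)$. This closed set contains every full-support prior, so it is the whole simplex. An anchored signal has at most $N$ realizations, so its posteriors are exactly the $N$ degenerate beliefs. ∎
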